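# Discrete-time Indirect Adaptive Control via Directional Forgetting: A Counterexample and a Short Proof of a Corrected Stability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent learning with directional forgetting has been proposed for discrete-time adaptive control without persistent excitation. The main theorem of Tsuruhara and Ito asserts exponential convergence without disturbances and global uniform ultimate boundedness with bounded disturbances. We show that both assertions are false as stated, so the theorem has no proof at full strength. In particular, for every forgetting factor, an arbitrarily small periodic disturbance and a suitable bounded reference drive the parameter error of a first-order linear plant to infinity.

We prove a corrected theorem from three one-step inequalities. It assumes in addition that the regressor and the adaptation weight stay away from zero, and that the regressor grows at most linearly with the tracking error. Exponential convergence without disturbances then holds for the unchanged algorithm. With disturbances, the parameter error is ultimately bounded if the disturbance is square summable, or the normalized regressor is persistently exciting, or a small anchoring term is added to the algorithm. In these cases the tracking error is ultimately bounded under a small-gain condition, which is automatic for bounded regressors. Examples show that none of the added hypotheses can simply be deleted.

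## 1 Introduction

Classical adaptive controllers identify the plant parameters when the regressor is persistently exciting (PE) [2]. Concurrent learning (CL) replaces this requirement by a rank condition on recorded data [3]. Discrete-time versions were developed by Djaneye-Boundjou and Ordóñez [4, 5]. The recorded data can be refreshed by the directional forgetting (DF) of Cao and Schwartz [6], as Lee, Shin and Tsourdos did in continuous time [7].

Without disturbances, DF is well understood. Shin and Lee showed that the least-squares Lyapunov function does not increase [8, Theorem 3]. Lai and Bernstein gave explicit eigenvalue bounds for the information matrix [9, Theorem 3]. With disturbances, one must also bound the error that accumulates in the recorded data. The closest result we know is that of Ogri et al. [10, Theorem 3], who do so in continuous time for regressors that are PE on a fixed subspace. On the other hand, small disturbances are known to cause drift and bursts in weakly excited adaptive systems [11, 12, 13].

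Tsuruhara and Ito combine discrete-time CL and DF with an indirect controller. Their main theorem [1, Theorem 2] states that the rank condition and a bound on the adaptation weight give exponential convergence without disturbances. With bounded disturbances, it states that the errors are globally uniformly ultimately bounded (UUB). Two steps of the argument fail.

- Lemma 1 of [1] bounds a matrix $U$ of rank one from below by a positive multiple of the identity. This is impossible when there are two or more parameters. The lemma in the cited source [8, Lemma 2] concerns $I-U$.
- Lemma 4 of [1] shows that the regressor is finite at each time. This gives no bound that is uniform in time.

Our aim was a simpler proof of that theorem at full strength. **No such proof exists, because the statement is false.** The contributions of this paper are the following.

1) We refute the UUB assertion for every forgetting factor and every disturbance level, even with bounded inputs and outputs (Theorem 3).

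2) We give a short proof of a corrected, and necessarily weaker, statement (Theorem 2). It adds a nondegeneracy assumption and a linear growth assumption. With disturbances it also needs square summability, PE or anchoring, and for the tracking error a small-gain condition.

3) We show that the two added assumptions and the small-gain condition cannot be deleted (Examples 1–3). Examples 1 and 2 also refute the disturbance-free assertion of [1].

The simplification comes from writing a DF step as an average of a quadratic function and its minimum along a line. This one identity bounds both the information matrix and the accumulated error. The parameter error and the tracking error are then estimated one after the other. Neither the matrix-product expansions nor the composite Lyapunov function of [1] is needed, and no result of [1] is used.

Several ingredients are not new, although we prove what we use. The eigenvalue bounds are essentially those of [9], and the energy $E_k$ below is the Lyapunov function used in [8, 10]. The growth assumption is a fading-memory form of that of Goodwin, Ramadge and Caines [14]. Anchoring is a form of stabilized forgetting [15]. The counterexample adapts the classical drift mechanism [11, 12, 13] to DF.

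Section 2 formulates the problem, and Section 3 describes the algorithm. Section 4 proves the corrected theorem, Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

Time is written as a subscript. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\preceq$ denotes the semidefinite order.

**Definition 1.** A sequence $\psi_k$ is *PE from time $k_0$*, with constants $N\ge1$ and $\beta>0$, if $\sum_{j=k}^{k+N-1}\psi_j\psi_j^T\succeq\beta I$ for all $k\ge k_0$.

**Definition 2.** A signal is *UUB with bound $B$* over a family of trajectories if the following holds for each bounded set of initial data. The signal is uniformly bounded on the trajectories starting in that set, and for each $\varepsilon>0$ its norm is at most $B+\varepsilon$ after a common time.

### 2.2 Problem Formulation

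The plant is the single-input single-output system
$$y_{k+1}=f_k+g_ku_k+w_k=\theta^T\phi_k+w_k. \tag{1}$$
Its output should follow a bounded reference $y^m_k$, and $e_k=y_k-y^m_k$ is the tracking error. In [1] the reference comes from a stable model $y^m_{k+1}=-a_my^m_k+b_mr_k$. For $b_m\neq0$, every bounded sequence $y^m$ arises in this way from a bounded command $r$.

The setting of [1] is as follows.

**Assumption 1.** We have $f_k=\theta_f^T\phi_{f,k}$ and $g_k=\theta_g^T\phi_{g,k}$, where $\theta=(\theta_f,\theta_g)\in\mathbb R^n$ is unknown, and $\phi_k=(\phi_{f,k},\phi_{g,k}u_k)$. The vectors $\phi_{f,k}$ and $\phi_{g,k}$ are known and do not involve $u_k$. We take them to be locally bounded functions of $y_k$ and earlier inputs and outputs.

**Assumption 2.** A constant $\underline g>0$ with $|g_k|\ge\underline g$ is known.

**Assumption 3.** There is a constant $W$, not necessarily known, with $|w_k|\le W$.

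## 3 Adaptive control methods

### 3.1 Concurrent learning estimation

Fix $\alpha>0$ and put
$$m_k=\sqrt{\alpha+\|\phi_k\|^2},\qquad \psi_k=\frac{\phi_k}{m_k},\qquad v_k=\frac{w_k}{m_k},\qquad \bar v=\frac W{\sqrt\alpha}.$$
Thus $\|\psi_k\|<1$ and $|v_k|\le\bar v$. With the identification error $q_{k+1}=\hat\theta_k^T\phi_k-y_{k+1}$, the estimator of [1] is
$$\hat\theta_{k+1}=\hat\theta_k-\eta_k\Big(\frac{\psi_kq_{k+1}}{m_k}+\Omega_k\hat\theta_k-M_k\Big), \tag{2}$$
where the weight satisfies
$$0<\eta_k<\bar\eta_k:=\frac{2}{2\|\psi_k\|^2+\lambda_{\max}(\Omega_k)}. \tag{3}$$

Fix a forgetting factor $\mu\in(0,1]$. Starting from $\Omega_0=0$ and $M_0=0$, the DF step computes
$$\Omega_k^+=(I-U_k)\Omega_k+\psi_k\psi_k^T,\qquad M_k^+=(I-U_k)M_k+\frac{\psi_ky_{k+1}}{m_k}. \tag{4}$$
Here $U_k=0$ if adding $\psi_k\psi_k^T$ raises the rank of $\Omega_k$. Otherwise
$$U_k=\mu\,\frac{\Omega_k\psi_k\psi_k^T}{\psi_k^T\Omega_k\psi_k}.$$
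In the latter case $\psi_k$ lies in the range of $\Omega_k$, so the denominator is positive whenever $\Omega_k\succeq0$ and $\psi_k\ne0$. The algorithm of [1] sets $(\Omega_{k+1},M_{k+1})=(\Omega_k^+,M_k^+)$.

**Condition 1.** The matrix $\Omega_k$ has full rank at some time. The first such time is denoted by $k_e$.

We also consider an *anchored* variant with a parameter $\sigma\in[0,1)$. For $k\ge k_e$ it sets
$$(\Omega_{k+1},M_{k+1})=(1-\sigma)(\Omega_k^+,M_k^+)+\sigma(\Omega_{k_e},M_{k_e}). \tag{5}$$
The algorithm of [1] is the case $\sigma=0$. Anchoring uses no information about $\theta$ or $W$.

Let $\tilde\theta_k=\hat\theta_k-\theta$. Define the *residual* $d_k=M_k-\Omega_k\theta$, which up to sign is the term called $W_{\Omega\tilde\theta}$ in [1], and put $d_k^+=M_k^+-\Omega_k^+\theta$. Substituting (1) into (4) and (2) gives
$$d_k^+=(I-U_k)d_k+\psi_kv_k, \tag{6}$$
$$\tilde\theta_{k+1}=\big(I-\eta_k(\Omega_k+\psi_k\psi_k^T)\big)\tilde\theta_k+\eta_k(d_k+\psi_kv_k). \tag{7}$$

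### 3.2 Indirect adaptive controller

Let $\hat f_k$ and $\hat g_k$ be computed from $\hat\theta_k$. Let $\check g_k$ be a point of $\{t:|t|\ge\underline g\}$ nearest to $\hat g_k$; this is the safeguard on the denominator in [1, Remark 2]. For a fixed $\gamma$ with $0<|\gamma|<1$, the control is
$$u_k=\frac{\gamma e_k-\hat f_k+y^m_{k+1}}{\check g_k}. \tag{8}$$
It follows from (1) and (8) that
$$e_{k+1}=\gamma e_k-\tilde\theta_k^T\phi_k+(\hat g_k-\check g_k)u_k+w_k. \tag{9}$$

The statement under examination can now be given.

**Claim** ([1, Theorem 2]). *Let $\sigma=0$, and let Assumptions 1–3, Condition 1 and (3) hold. Then (a) $(\tilde\theta_k,e_k)\to0$ exponentially if $w\equiv0$, and (b) $(\tilde\theta_k,e_k)$ is globally UUB in general.*

## 4 Stability analysis

We bound, in this order, the recorded data, the parameter error and the tracking error. Assumptions 1–3, Condition 1 and (3) are in force throughout this section.

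### 4.1 Ultimate bound for CL

The results of this subsection concern the estimator alone. They do not use the control law or an upper bound on $\phi_k$.

**Assumption 4.** There are constants $\nu,\underline\eta>0$ such that $\|\psi_k\|^2\ge\nu$ and $\eta_k\ge\underline\eta$ for all $k$.

The first inequality says that $\phi_k$ stays away from zero, where the DF step is undefined. It does not restrict the direction of $\phi_k$. Put
$$a=\min\{\lambda_{\min}(\Omega_{k_e}),\nu\},\qquad b=\max\{k_e,1/\mu\},\qquad \rho=1-\underline\eta a .$$

**Theorem 1.** *Under Assumption 4,*
$$aI\preceq\Omega_k\preceq bI\quad(k\ge k_e),\qquad \|d_k\|^2\le b\sum_{j<k}v_j^2\quad(k\ge0). \tag{10}$$
*Moreover, $\|d_k\|\le D$ for all $k$ in each of the following cases.*

*(i) The disturbance is square summable, and $D^2=(b/\alpha)\sum_jw_j^2$.*

*(ii) $\sigma>0$, and $D^2=b(k_e+1/\sigma)\bar v^2$.*

*(iii) $\sigma=0$, the sequence $\psi_k$ is PE from time $k_e$ with constants $N,\beta$, and $D^2=b(k_e+2N/\kappa)\bar v^2$, where $\kappa=\mu a\beta/(2bN^2)$.*

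*Proof.* Define
$$J_k(x)=x^T\Omega_kx-2x^Td_k,\qquad E_k=-\inf_xJ_k(x),\qquad s_k=\frac{\psi_k^Td_k}{\sqrt{\psi_k^T\Omega_k\psi_k}},$$
and define $J_k^+,E_k^+$ in the same way from $\Omega_k^+,d_k^+$. Omitting the index $k$, we have
$$\min_tJ(x+t\psi)=J(x)-\frac{(\psi^T\Omega x-\psi^Td)^2}{\psi^T\Omega\psi}.$$
Hence (4) and (6) say exactly that
$$J^+(x)=(1-\mu)J(x)+\mu\min_tJ(x+t\psi)+(\psi^Tx-v)^2+\mu s^2-v^2. \tag{11}$$
At a step that raises the rank, (11) holds with $\mu$ replaced by $0$, and $s$ is not needed.

*The information matrix.* The quadratic part of (11) is
$$x^T\Omega^+x=(1-\mu)x^T\Omega x+\mu\min_t(x+t\psi)^T\Omega(x+t\psi)+(\psi^Tx)^2 .$$
Thus $\Omega\succeq0$ implies $0\preceq\Omega^+\preceq\Omega+I$, and so $0\preceq\Omega_k\preceq bI$ for $k\le k_e$. The formula also shows that, at a forgetting step, $\Omega^+$ is monotone in $\Omega$.

If $\Omega=cI$, every eigenvalue of $\Omega^+$ equals $c$ or $(1-\mu)c+\|\psi\|^2$. Both numbers are at least $a$ for $c=a$, and at most $b$ for $c=b$. The convex set $\{aI\preceq\Omega\preceq bI\}$ is therefore preserved by (4) and (5). This proves the first part of (10).

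*The residual.* Evaluating $J_k$ at $d_k/b$ gives $\|d_k\|^2\le bE_k$. For $k\ge k_e$ we also have $E_k=d_k^T\Omega_k^{-1}d_k\le\|d_k\|^2/a$. Taking the infimum in (11) gives
$$E_k^+\le E_k-\mu s_k^2+v_k^2. \tag{12}$$
By (5), $E_{k+1}\le(1-\sigma)E_k^++\sigma E_{k_e}$ for $k\ge k_e$. Since $E_0=0$, induction gives $E_k\le\sum_{j<k}v_j^2$. This proves the rest of (10) and case (i).

If $\sigma>0$, the inequality $E_{k+1}\le(1-\sigma)E_k+(1+\sigma k_e)\bar v^2$ preserves the bound $(k_e+1/\sigma)\bar v^2$. This proves (ii).

For (iii), fix $k\ge k_e$ and let sums run over $k\le j<k+N$. Put $\ell_j=\sqrt b\,|s_j|+|v_j|$. By (6) and $\Omega_j^2\preceq b\Omega_j$, both $|\psi_j^Td_j|$ and $\|d_{j+1}-d_j\|$ are at most $\ell_j$. Hence $|\psi_i^Td_k|\le\sum\ell_j$ for $k\le i<k+N$, and
$$a\beta E_k\le\beta\|d_k\|^2\le N\Big(\sum\ell_j\Big)^2\le2N^2\sum(bs_j^2+v_j^2).$$
Summing (12) and using this lower bound on $\sum s_j^2$, together with $\mu/b\le1$, we obtain
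$$E_{k+N}\le(1-\kappa)E_k+2\sum v_j^2 . \tag{13}$$
Here $0<\kappa<1$, because $\beta\le N$. The bound $E_k\le(k_e+2N/\kappa)\bar v^2$ holds for $k<k_e+N$ and is preserved by (13). ∎

**Lemma 1.** *Let Assumption 4 hold, and let $k_e\le k_0\le k$ and $\Theta\ge0$. If $\|d_j\|+|v_j|\le a\Theta$ for $k_0\le j<k$, then*
$$\|\tilde\theta_k\|\le\Theta+\rho^{\,k-k_0}\|\tilde\theta_{k_0}\|.$$

*Proof.* By (10), the eigenvalues of $\eta_j(\Omega_j+\psi_j\psi_j^T)$ are at least $\eta_ja$. By (3), they are less than $2-\eta_j\|\psi_j\|^2\le2-\eta_ja$. The symmetric matrix in (7) thus has norm at most $1-\eta_ja\in[0,\rho]$. Therefore
$$\|\tilde\theta_{j+1}\|-\Theta\le(1-\eta_ja)\big(\|\tilde\theta_j\|-\Theta\big).$$
Take positive parts and iterate. ∎

**Remark 1.** For the unchanged algorithm and any bounded disturbance, (10) and Lemma 1 give $\|\tilde\theta_k\|=O(\sqrt k)$ under Assumption 4. Theorem 3 will show that this cannot be improved to $O(1)$.

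**Remark 2.** For $\sigma=0$, the residual is also bounded if, from some time on, $\psi_k$ lies in a fixed subspace $S$ and is PE within $S$. This is the discrete-time analogue of [10, Theorem 3].

To see it, let $\Pi$ be the orthogonal projection onto $S$. The pair $(\Pi\Omega_k|_S,\Pi d_k)$ obeys (4) and (6) in $S$, so $\Pi d_k$ is bounded by (13). For $x\perp S$, the vector $\Pi\Omega_kx$ obeys the same recursion as $\Pi d_k$ with $v=0$, so it decays exponentially by (13). The increments
$$x^T(d_{k+1}-d_k)=-\mu\,\frac{(\psi_k^T\Pi\Omega_kx)(\psi_k^T\Pi d_k)}{\psi_k^T\Omega_k\psi_k}$$
are then summable, since the denominator is at least $a\nu$.

### 4.2 Boundedness of the closed-loop signals

**Assumption 5.** There are constants $c_0,c_1\ge0$ and $\lambda\in[|\gamma|,1)$ such that
$$\|\phi_k\|\le c_0+c_1h_{k+1},\qquad\text{where } h_{k+1}=\max\{\lambda h_k,|e_{k+1}|\}.$$
The number $h_0\ge|e_0|$ accounts for the initial state and is counted among the initial data.

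**Remark 3.** A bounded regressor is the case $c_1=0$. The assumption can also be checked from the plant alone. Suppose that the inputs enter (1) linearly, through a fixed polynomial whose zeros lie in the open unit disc. Suppose also that the other regressor entries are functions of finitely many recent outputs and grow at most linearly.

Solving (1) for $u_k$ then expresses the input as the output of an exponentially stable filter. The filter input is bounded affinely in the recent outputs up to $y_{k+1}$. Assumption 5 follows for $\lambda$ close to $1$ and $h_0$ large enough, because $|y_j|\le\sup|y^m|+\lambda^{j-k-1}h_{k+1}$ for $0\le j\le k+1$.

**Lemma 2.** *Under Assumption 5, at every time $k$ with $4c_1\|\tilde\theta_k\|\le1-\lambda$,*
$$(1+\lambda)h_{k+1}\le2\lambda h_k+4c_0\|\tilde\theta_k\|+2W. \tag{14}$$

*Proof.* Since $|g_k|\ge\underline g$, the definition of $\check g_k$ gives $|\hat g_k-\check g_k|\le|\hat g_k-g_k|$. Also $|(\hat g_k-g_k)u_k|\le\|\tilde\theta_k\|\|\phi_k\|$. Hence (9) and $|e_k|\le h_k$ yield
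$$h_{k+1}\le\lambda h_k+2\|\tilde\theta_k\|(c_0+c_1h_{k+1})+W.$$
The coefficient of $h_{k+1}$ on the right is at most $(1-\lambda)/2$. Move this term to the left and multiply by $2$. ∎

### 4.3 Proof of convergence and UUB

**Theorem 2.** *Consider (1), (2), (4), (5) and (8) with $\sigma\in[0,1)$. Let Assumptions 1–5, Condition 1 and (3) hold.*

*(a) Without disturbance, $(\tilde\theta_k,e_k)\to0$ exponentially, and $\phi_k$ is bounded.*

*(b) With disturbance, in each of the cases (i)–(iii) of Theorem 1, $\tilde\theta_k$ is UUB with bound $\Theta=(D+\bar v)/a$. If in addition*
$$4c_1\Theta<1-\lambda, \tag{15}$$
*then $\phi_k$ is bounded, and $e_k$ is UUB with bound $(4c_0\Theta+2W)/(1-\lambda)$.*

*The initial errors may be arbitrarily large. Uniformity is over trajectories that share the constants $k_e,a,D$, those of Assumptions 2–5, and a bound on the reference.*

*Proof.* We start with (b). Theorem 1 and Lemma 1 give
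$$\|\tilde\theta_k\|\le\Theta+\rho^{\,k-k_e}\|\tilde\theta_{k_e}\|\qquad(k\ge k_e). \tag{16}$$
Under (15), Lemma 2 therefore applies from some time $k_1$ on. Since $2\lambda/(1+\lambda)<1$, inequalities (14) and (16) bound $h_k$ by $(4c_0\Theta+2W)/(1-\lambda)$ plus an exponentially decaying term. This bounds $e_k$ and, by Assumption 5, also $\phi_k$.

For uniformity, note that $|\check g_k|\ge\underline g$, $\eta_k<1/\nu$, $\|\Omega_k\|\le b$ and $\|d_k\|\le D$. Any fixed number of steps of (1), (7) and (8) thus maps bounded initial data to bounded values. This gives uniform bounds first on $\|\tilde\theta_{k_e}\|$, then on $k_1$, and then on the signals up to time $k_1$.

Part (a) is case (i) with $W=D=\Theta=0$. Then (15) is automatic, and only the exponentially decaying terms remain. ∎

**Remark 4.** The plant simulated in [1] satisfies Assumption 5 by Remark 3, since its input polynomial $0.8z-0.1$ has the zero $1/8$. Its regressor contains both $y_k$ and a Gaussian function of $y_k$, so it stays away from zero. The weight $\eta_k=\bar\eta_k/2$ is at least $1/(2+b)$. With this weight, Theorem 2(a) applies to that plant and the unchanged algorithm whenever Condition 1 holds.

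## 5 Counterexamples

It is convenient to prescribe the plant signals first and to recover the reference afterwards.

**Lemma 3.** *Run the estimator on a solution of (1). Suppose that $y_k$ and $q_k$ are bounded and that $|\hat g_k|\ge\underline g$ for all $k$. Define $e_0=0$ and $e_{k+1}=\gamma e_k-q_{k+1}$. Then $y^m=y-e$ is a bounded reference, and the given solution is the closed-loop trajectory for this reference.*

*Proof.* The sequence $e_k$ is bounded because $|\gamma|<1$. Moreover, $\gamma e_k+y^m_{k+1}=y_{k+1}+q_{k+1}=\hat f_k+\hat g_ku_k$, which is (8). ∎

### 5.1 Parameter drift under a periodic disturbance

**Theorem 3.** *Let $\sigma=0$, and fix any $\alpha>0$, $\mu\in(0,1]$, $0<|\gamma|<1$ and $W>0$. Use either $\eta_k=\tau\bar\eta_k$ with a fixed $\tau\in(0,1)$, or a constant weight in $(0,\mu/2]$. Consider*
$$y_{k+1}=u_k+w_k,\qquad\phi_k=(y_k,u_k),\qquad\theta=(0,1),\qquad\underline g=\tfrac12,$$
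*where $w_k=W$ for even $k$ and $w_k=W/2$ for odd $k$. There are initial data and a bounded reference such that:*

- *Assumptions 1–5 (with $c_1=0$), Condition 1 and (3) hold;*
- *$u_k$ and $y_k$ are bounded, and $\check g_k=\hat g_k$ for all $k$;*
- *$\|\tilde\theta_k\|\to\infty$.*

*In particular, part (b) of the Claim is false.*

*Proof.* We make the data fit a false parameter $\theta^L=(L,1)$ exactly, and then increase $L$ slowly.

*Step 1: the signals.* For a sequence $L_k\ge4$ to be chosen, put
$$y_k=w_k/L_k,\qquad u_k=y_{k+1}-w_k.$$
These signals solve the plant equation. They satisfy $0<y_k\le W/4$ and $W/4\le|u_k|\le W$, and
$$y_{k+1}=L_ky_k+u_k=\phi_k^T\theta^{L_k}. \tag{17}$$
If $L_k=L_{k+1}=L_{k+2}$, then
$$\det[\phi_k,\phi_{k+1}]=y_ky_{k+2}-y_{k+1}^2=y_k^2-y_{k+1}^2\ne0. \tag{18}$$

Take $L_0=L_1=L_2=4$ and $\hat\theta_0=(4,1)$. By (18), Condition 1 holds with $k_e=2$, so $b=\max\{2,1/\mu\}$. Since $\bar\eta_k>2/(2+b)\ge\mu/2$, both weight rules satisfy (3) and are bounded away from zero. Thus Assumption 4 holds, and the constants $a,b,\rho$ do not depend on the later values of $L_k$.

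*Step 2: the response to a constant $L$.* Put
$$R_k(L)=\|\hat\theta_k-\theta^L\|+\|M_k-\Omega_k\theta^L\|.$$
The estimates of Section 4.1 apply with $\theta^L$ in place of $\theta$ and $y_{j+1}-\phi_j^T\theta^L$ in place of $w_j$. By (17), this disturbance vanishes whenever $L_j=L$. For $k_0\ge2$ we obtain two facts.

(A) If $L_j=L$ for $k_0\le j<k$, then $R_k(L)\le KR_{k_0}(L)$, where $K=(1+1/a)\sqrt{b/a}$.

Indeed, $E_j$ does not increase on this interval, by (12). Hence $\|d_j\|\le\sqrt{b/a}\,\|d_{k_0}\|$ for $k_0\le j\le k$, and Lemma 1 gives the bound.

(B) If $L_j=L$ for all $j\ge k_0$, then $R_k(L)\to0$.

Indeed, $\psi_j$ is then periodic from time $k_0$, and it is PE by (18). Hence $d_k\to0$ by (13). Lemma 1, started at later and later times, gives $\hat\theta_k\to\theta^L$.

*Step 3: the choice of $L_k$.* The state $(\hat\theta_k,\Omega_k,M_k)$ depends only on $L_0,\dots,L_k$, so we may choose the sequence recursively. Define $\delta>0$ by $K(K+1+b)\delta=\frac12$.

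Suppose that $L_0,\dots,L_t$ have been chosen and that $R_t(L_t)\le\delta$. This holds for $t=2$, because (17) gives $R_k(4)=0$ for $k\le2$. Set $L_{t+1}=L_t+\delta$. By (A) for one step and $\|\Omega_{t+1}\|\le b$,
$$R_{t+1}(L_{t+1})\le R_{t+1}(L_t)+(1+b)\delta\le(K+1+b)\delta.$$
Keep $L_k$ at this value up to the first time $t'>t$ with $R_{t'}(L_{t'})\le\delta$. Such a time exists by (B). By (A), $R_k(L_k)\le\frac12$ for $t<k\le t'$. Now repeat from $t'$.

The resulting sequence satisfies $L_k\to\infty$ and
$$\|\hat\theta_k-(L_k,1)\|\le\tfrac12\qquad(k\ge0). \tag{19}$$
Hence $\hat g_k\ge\frac12$, and $|q_{k+1}|\le\frac12\|\phi_k\|\le W$ by (17). Lemma 3 supplies the bounded reference. Finally, $\|\tilde\theta_k\|\ge L_k-\frac12\to\infty$. ∎

By Lemma 1, the residual is unbounded on this trajectory. The residual bound in [1, Theorem 1] is therefore false as well.

**Remark 5.** As in [13], removing the disturbance turns the drift into a burst. Keep the same initial data and reference, but set $w_k=0$ for $k\ge T$. Then $|y_{T+1}|=|u_T|\in[W/4,W]$. By (2) and (3), $\hat\theta_{T+1}$ changes by at most $W/\|\phi_T\|\le4$.

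By (19), it follows that $|\hat f_{T+1}|\ge(L_{T+1}-\frac92)W/4$ and $|\check g_{T+1}|\le\frac{11}2$. So (8) gives $|y_{T+2}|=|u_{T+1}|\to\infty$ as $T\to\infty$. Thus the tracking error alone is not UUB over the disturbances with $|w_k|\le W$.

### 5.2 The remaining hypotheses

In the following examples $\underline g=1$. In the first two, $\sigma=0$ and $w\equiv0$, and the reference is supplied by Lemma 3. Each of these two refutes part (a) of the Claim.

**Example 1 (Assumption 4 cannot be deleted).** Take $y_{k+1}=u_k$, $\phi_k=u_k$, $\theta=1$ and $\hat\theta_0=2$. Then
$$\Omega_{k+1}=(1-\mu)\Omega_k+\psi_k^2\le\frac1\mu,\qquad \tilde\theta_k=\prod_{j<k}\big(1-\eta_j(\Omega_j+\psi_j^2)\big).$$
Choose either $u_k=2^{-k}$ and $\eta_k=\mu/2$, or $u_k=1$ and $\eta_k=2^{-k-1}\mu$. Each choice violates only one of the two inequalities in Assumption 4, and each satisfies (3), Condition 1 and Assumption 5.

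In both cases the numbers $\eta_j(\Omega_j+\psi_j^2)$ lie in $(0,1)$ and are summable. Hence $\tilde\theta_k$ decreases to a positive limit.

**Example 2 (Assumption 5 cannot be deleted).** Take the nonminimum-phase plant $y_{k+1}=-2u_{k-1}+u_k$ with $\phi_k=(u_{k-1},u_k)$. Let $u_{-1}=-2$ and $u_k=2^k$ for $k\ge0$, so that $y_k=0$ for $k\ge2$.

Put $\xi=(1,2)$. Then $\phi_0\perp\xi$ and $\phi_k=2^{k-1}\xi$ for $k\ge1$, so $k_e=2$. Every $\Omega_k$ has the eigenvector $\xi$, with an eigenvalue $\omega_k\le1/\mu$. Its other eigenvalue is at most $\|\psi_0\|^2\le\|\psi_k\|^2$. Therefore the weight
$$\eta_k=\frac1{2(\|\psi_k\|^2+\omega_k)}$$
satisfies (3), and Assumption 4 holds.

Start from $\tilde\theta_0=\xi$. By (7), $\tilde\theta_k=2^{1-k}\xi$ for $k\ge1$. Thus $\hat g_k\ge1$ for all $k$, and $q_{k+1}=\|\xi\|^2=5$ for $k\ge1$. Lemma 3 gives $e_k\to-5/(1-\gamma)\ne0$.

**Example 3 (condition (15) cannot be deleted).** Take $y_{k+1}=5y_k+u_k+w_k$ with $\phi_k=(y_k,u_k)$. Let $\gamma=\frac12$ and $\eta_k=\bar\eta_k/2$, and take any $\sigma\in[0,1)$ and $W>0$. Set
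$$y_0=0,\qquad\hat\theta_0=\big(\tfrac72,\tfrac12\big),\qquad y^m_0=-4W,\qquad w_0=-W,$$
and $y^m_k=w_k=0$ for $k\ge1$.

As long as $\hat\theta_k=\hat\theta_0$, we have $\check g_k=1$. Then (8) and (1) give $u_0=2W$ and $y_1=W$, and afterwards $u_k=-3y_k$ and $y_{k+1}=2y_k$. All these data satisfy $y_{k+1}=\hat\theta_0^T\phi_k$. By induction, $q_{k+1}=0$ and $M_k=\Omega_k\hat\theta_0$, so the estimate never moves. Hence $e_k=2^{k-1}W$ for $k\ge1$, which is unbounded.

Here Condition 1 holds with $k_e=2$. Assumptions 4 and 5 hold because $2W\le\|\phi_k\|\le2|e_{k+1}|$, and case (i) of Theorem 1 applies. Of the hypotheses in Theorem 2(b), only (15) fails. The disturbance must be small relative to the recorded excitation, and not merely small in absolute terms.

## 6 Conclusion

The main theorem of [1] does not hold as stated. Directional forgetting can keep the information matrix well conditioned while a bounded disturbance moves the recorded data arbitrarily far from the true parameter.

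Under Assumptions 4 and 5, one quadratic identity and two elementary contraction estimates prove exponential convergence of the unchanged algorithm without disturbances. The same argument bounds the parameter error for square-summable disturbances, under PE, or with an arbitrarily small anchoring term. In these cases it also bounds the tracking error when (15) holds. None of the added hypotheses can be deleted, although we do not claim that they are the weakest possible.
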